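# The Regret of UDO: A Short Proof using Last Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

UDO, the database tuner of Wang, Trummer, and Basu, nests two tree searches and delays the feedback of the outer one. We analyze both searches with a single three-step lemma whose only external ingredient is the Azuma–Hoeffding inequality. The idea is that the confidence bound of a node, read at its last visit, already bounds the loss of its whole subtree. This yields the regret theorem for delayed-HOO, under weaker assumptions and with a better dependence on the delay, and then the convergence of UDO. The rate printed in the original two-level theorem is false: it multiplies the errors of the two levels, whereas they add. We prove the additive rate and give an instance on which it is exact up to a constant factor.

## 1 Introduction

We give a short proof of the convergence guarantee for *UDO* [1]. That system spends $T_h$ rounds searching over **Heavy Parameters**, such as indexes, with feedback delayed by up to $\tau$ rounds. To score one heavy setting, it spends $T_l$ rounds searching over **Light Parameters**. Both searches use *delayed-HOO*, a variant of the HOO algorithm [2].

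Let $d$ be the near-optimality dimension, and write
$$\alpha=\frac1{d+2},\qquad \mathrm{HOO}(T)=\Big(\frac{\log T}{T}\Big)^{\alpha}.$$
Theorem 6.2 of [1] bounds the regret of delayed-HOO by $O((1+\tau)\,T\,\mathrm{HOO}(T))$. The main result, Theorem 6.3, claims that the expected regret of UDO is
$$O\big((1+\tau)\,T_h\,\mathrm{HOO}(T_h)\,\mathrm{HOO}(T_l)^{2\alpha}\big),\tag{1}$$
from which the authors deduce convergence as $T_h,T_l\to\infty$.

*Bound (1) is false as printed, so we do not prove it.* It tends to zero as $T_l\to\infty$ with $T_h$ fixed, although tuning light parameters cannot refund the cost of trying a bad heavy setting. We prove instead that the expected regret is
$$O\Big(T_h\Big[\Big(1+\frac{\tau}{\log T_h}\Big)^{\alpha}\mathrm{HOO}(T_h)+\mathrm{HOO}(T_l)\Big]\Big).\tag{2}$$

This paper makes three contributions.

- We prove one lemma that covers noise, delay, and inexact inner optimization. It uses no earlier regret bound, and it needs concentration and smoothness along just one branch of the tree.
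- We deduce Theorem 6.2 of [1] in a stronger form, bound (2), and the convergence of UDO.
- We give an instance on which (2) is tight and (1) fails as soon as either horizon grows.

Section 2 fixes the model and Section 3 explains the idea. Section 4 contains the proof. Section 5 serves only to justify replacing (1) by (2). Section 6 compares the argument with earlier ones.

## 2 Formal Model

Rewards are scaled to $[0,1]$, logarithms are natural, and all horizons are at least two.

**Definition 2.1.** A **Covering Tree** of a space $X$ is an infinite rooted tree in which each node has between one and $k$ children. Each node $v$ has a nonempty cell $P_v$, equal to the union of its children's cells. The root's cell is $X$. A node of depth $h$ has **Width** $w_v=\nu\rho^h$, for fixed $\nu>0$ and $\rho\in(0,1)$.

**Definition 2.2.** In each round $t=1,\dots,T$, a learner submits a **Request** $x_t\in X$. An evaluator processes requests one at a time, in an order that may depend on the past, and eventually processes all of them. Processing request $s$ draws and reveals a reward $Y_s$. We write $m_s$ for the conditional mean of $Y_s$ at the moment its processing begins. The **Delay** is $\tau$ if at most $\tau$ requests are pending at the start of every round.

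This covers fixed delays, as well as any batching or reordering that respects a deadline of $\tau$ rounds.

**Definition 2.3.** **Delayed-HOO** stores a finite subtree, initially the root. At the start of round $t$, let $n_v$ count the processed requests whose rounds visited $v$, and let $\hat\mu_v$ be their average reward. Set
$$U_v=\hat\mu_v+\sqrt{\frac{2\log t}{n_v}}+w_v,\qquad B_v=\min\Big\{U_v,\ \max_{u\text{ child of }v}B_u\Big\},$$
with $U_v=\infty$ if $n_v=0$ and $B_v=\infty$ if $v$ is not stored. The algorithm walks down from the root, always to a child with the largest $B$-value, until it reaches an unstored node. It stores that node and requests any point of its cell. The round **Visits** every node of the walk.

This is the UCB1 version, which is the one analyzed in [1].

**Definition 2.4.** Let $f(x,y)$ be the mean reward of heavy setting $x\in C_H$ with light setting $y\in C_L$. Put $g(x)=\sup_y f(x,y)$ and $f^*=\sup_x g(x)$. **UDO** runs delayed-HOO on $C_H$ for $T_h$ rounds. It processes a request $x_s$ by running a fresh, undelayed search on $f(x_s,\cdot)$ for $T_l$ rounds. That search outputs a uniformly random one of its requests, $y_s$, and a new evaluation of $(x_s,y_s)$ gives $Y_s$. The **Regret** is
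$$\mathrm{Reg}=\sum_{s=1}^{T_h}\big(f^*-f(x_s,y_s)\big).$$

Two conventions are fixed here. First, uniform output is the standard rule under which expected error equals average regret, an identity used in [1]. Any rule with the same error guarantee works in our proof. Second, fresh light searches follow Algorithm 5 of [1]. The prose of [1] also mentions reusing statistics when a heavy setting recurs. Our upper bound does not treat that variant.

**Definition 2.5.** Let $\varphi:X\to[0,1]$ have supremum $\varphi^*$ and gap $\Delta=\varphi^*-\varphi$. It is **Regular**, with constants $K\ge1$ and $d\ge0$, if:

- **(R1)** on some infinite branch from the root, every node $v$ has $\Delta\le w_v$ throughout $P_v$;
- **(R2)** at each depth $h$, at most $K\rho^{-dh}$ cells $P_v$ contain a point with $\Delta\le2w_v$.

Regularity follows from the assumptions that [1] takes from [2]. For a dissimilarity $\ell$ and a constant $\nu_2>0$, these are:

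- **(A1)** cells of depth $h$ have diameter at most $\nu\rho^h$ and contain pairwise disjoint balls of radius $\nu_2\rho^h$;
- **(A2)** $\Delta(z)\le\Delta(x)+\max\{\Delta(x),\ell(x,z)\}$ for all $x,z$;
- **(A3)** for $0<\eta\le4\nu$, any family of disjoint balls of radius $\nu_2\eta/(4\nu)$ centered in $\{\Delta\le\eta\}$ has size $O(\eta^{-d})$.

For (R1), always descend to a child on whose cell $\inf\Delta=0$, and let $\Delta(x)\to0$ in (A2). For (R2), a cell containing a point with $\Delta\le2w_v$ lies in $\{\Delta\le4w_v\}$ by (A2), so (A3) counts its inner ball. If the dimension is defined as an infimum that is not attained, $d$ stands for any larger exponent, as in [2].

Constants in $O(\cdot)$ depend only on $k,K,d,\nu,\rho$.

## 3 Proof Overview

The usual analysis of HOO asks how often a bad node is visited. This requires showing that its empirical mean concentrates and that its index eventually drops.

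We use the index directly. If $U_v\ge f^*$ when $v$ is visited, multiplying by $n_v$ gives
$$\sum(f^*-Y_s)\le n_vw_v+\sqrt{2n_v\log t},$$
where the sum runs over the rewards observed at $v$. At the last visit, the left side is the entire loss of the subtree, apart from at most $\tau+1$ terms. How those rewards were generated is irrelevant. In particular, they may come from an imperfect light search. It remains to add this inequality over a cut of the tree.

## 4 Theoretical Analysis

We use the Azuma–Hoeffding inequality [6, Lemma A.7]. If $Z_1,\dots,Z_n$ are martingale differences, each lying in an interval of length $c$ determined by the past, then $\Pr[\sum_i Z_i>a]\le\exp(-2a^2/(nc^2))$ for $a>0$.

**Lemma 4.1.** *Let $\varphi:X\to[0,\theta]$ with $\theta\le1$, and let $\varepsilon\ge0$. Call $v$ promising if $P_v$ contains a point with $\varphi\ge\theta-2w_v$. Run delayed-HOO with delay $\tau$, and suppose that:*

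*(a) for a fixed infinite branch $\Gamma$ from the root, $m_s\ge\theta-\varepsilon-w_v$ whenever $v\in\Gamma$ and $x_s\in P_v$;*

*(b) always $m_s\le\varphi(x_s)$, and at most $K\rho^{-dh}$ nodes of depth $h$ are promising.*

*Then, with $\Lambda=\log T+\tau+1$,*
$$\mathbb E\sum_{s=1}^T(\theta-Y_s)\le4\varepsilon T+O\big(T^{1-\alpha}\Lambda^{\alpha}\big).$$

*Proof.* **Step 1: optimism.** Call a round *optimistic* if $U_v\ge\theta-\varepsilon$ for all $v\in\Gamma$.

Fix $v\in\Gamma$ and list the requests that visit $v$ in processing order. Their values $m_s-Y_s$, padded with zeros, are martingale differences, because each request is chosen before its reward is drawn. If $U_v<\theta-\varepsilon$ and $n_v=n$ in round $t$, then by (a) the first $n$ differences sum to more than $\sqrt{2n\log t}$. This has probability at most $t^{-4}$. Both $n$ and the depth of $v$ must be less than $t$. So the expected number of non-optimistic rounds is at most $\sum_t t^{-2}\le2$.

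In an optimistic round, induction up $\Gamma$ gives $B_{\rm root}\ge\theta-\varepsilon$. The $B$-values never decrease along the walk, and $U_v\ge B_v$. Hence
$$U_v\ge\theta-\varepsilon\quad\text{for every node visited in an optimistic round.}\tag{3}$$

**Step 2: the last visit.** Fix any node $v$. Let $N_v$ count its visits and $M_v$ its non-optimistic visits. Define
$$R_v=\mathbb E\sum_{s\text{ visits }v}(\theta-Y_s)=\mathbb E\sum_{s\text{ visits }v}(\theta-m_s)\ \ge0.$$
Consider the last optimistic visit to $v$, and the $n$ rewards observed at $v$ before it. By (3), or trivially if $n=0$, these rewards satisfy
$$\sum(\theta-Y_s)\le n(\varepsilon+w_v)+\sqrt{2n\log T}\le n\Big(\varepsilon+\frac32w_v\Big)+\frac{\log T}{w_v}.$$
The second inequality is AM–GM. Every other visit was pending at that time, is that visit itself, or is a later and therefore non-optimistic visit. Each contributes at most one. If there is no optimistic visit, $M_v$ counts all visits. Taking expectations,
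$$R_v\le\Big(\varepsilon+\frac32w_v\Big)\mathbb EN_v+\frac{\log T}{w_v}+\tau+1+\mathbb EM_v.\tag{4}$$

**Step 3: summing over a cut.** Fix a depth $H$ and put $w=\nu\rho^H$. Cut each branch at its first node that is unpromising or has depth $H$. This leaves a deterministic finite tree $S$, whose leaves are the cut nodes. Each leaf $v$ satisfies
$$w_v\,\mathbb EN_v\le\tfrac12R_v+w\,\mathbb EN_v.$$
Indeed, either $w_v=w$, or $v$ is unpromising and $\theta-m_s\ge2w_v$ at every visit by (b). Substituting into (4) and moving $\frac34R_v$ to the left gives
$$R_v\le(4\varepsilon+6w)\,\mathbb EN_v+4\Big(\frac{\log T}{w_v}+\tau+1+\mathbb EM_v\Big).$$
A round either visits exactly one leaf of $S$ or ends at an inner node of $S$. At most one round ends at each node. Therefore
$$\mathbb E\sum_{s=1}^T(\theta-Y_s)\le(4\varepsilon+6w)T+8+4\sum_{v\in S}\Big(\frac{\log T}{w_v}+\tau+1\Big).$$
Every non-root node of $S$ has a promising parent, so $S$ has at most $kK\rho^{-dh}$ nodes of depth $h$. Summing a geometric series bounds the right side by
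$$4\varepsilon T+O\big(T\rho^H+\Lambda\rho^{-(d+1)H}\big).$$
If $\Lambda<T$, take the least $H$ with $\rho^H\le(\Lambda/T)^\alpha$. If $\Lambda\ge T$, the trivial bound $T$ suffices. ∎

### 4.1 Regret of Delayed-HOO

**Theorem 4.2.** *If $\varphi$ is regular and $m_s=\varphi(x_s)$, then delayed-HOO satisfies*
$$\mathbb E\sum_{s=1}^T\big(\varphi^*-\varphi(x_s)\big)=O\big(T^{1-\alpha}(\log T+\tau)^\alpha\big).$$

*Proof.* Apply Lemma 4.1 with $\theta=\varphi^*$ and $\varepsilon=0$. Conditions (a) and (b) follow from (R1) and (R2). ∎

Since $(\log T+\tau)^\alpha=O((1+\tau)(\log T)^\alpha)$, this implies Theorem 6.2 of [1]. At $\tau=0$ it is the HOO theorem of [2], which [1] quotes as Theorem 6.1.

### 4.2 Regret of UDO

We impose the HOO assumptions on the objective of each search. Appendix A treats the alternative reading, in which they are imposed only on $f$ over the joint space.

**Theorem 4.3 (Regret of UDO, corrected).** *Suppose that $g$ and all functions $f(x,\cdot)$ are regular with common constants $K,d$. Then*
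$$\frac{\mathbb E[\mathrm{Reg}]}{T_h}=O\Big(\Big(1+\frac{\tau}{\log T_h}\Big)^{\alpha}\mathrm{HOO}(T_h)+\mathrm{HOO}(T_l)\Big).$$
*The left side is the expected error of a uniformly chosen pair $(x_s,y_s)$. It tends to zero whenever $T_h,T_l\to\infty$ and $\tau=o(T_h)$.*

*Proof.* Theorem 4.2, applied to the light search for request $s$, gives
$$g(x_s)-\varepsilon\le m_s\le g(x_s)$$
for a deterministic $\varepsilon=O(\mathrm{HOO}(T_l))$. Since $g$ is regular, Lemma 4.1 applies to the heavy search with $\varphi=g$, $\theta=f^*$, and this $\varepsilon$. Finally, $\mathbb EY_s=\mathbb Ef(x_s,y_s)$. ∎

*When the printed rate holds.* The same proof gives (1) in an idealized model. Put $\sigma=\mathrm{HOO}(T_l)$ and multiply the square-root term in the heavy index by $\sigma$. Suppose that $m_s=g(x_s)$ and that $\mathbb E[e^{\lambda(m_s-Y_s)}\mid\text{past}]\le e^{\lambda^2\sigma^2/8}$ for all $\lambda\ge0$. Chernoff's bound gives the same $t^{-4}$ in Step 1, and $\log T$ becomes $\sigma^2\log T$ in Steps 2 and 3. Once $\sigma^2\log T_h\ge1$, we have $\Lambda\le(2+\tau)\sigma^2\log T_h$, which yields (1). UDO does not fit this model, because the error of a light search is one-sided and does not average out.

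## 5 Evaluation of the Bounds

The failure of (1) does not depend on our conventions.

**Example 5.1.** Take $\tau=0$ and two heavy settings, with rewards $0$ and $1$ regardless of the light setting. Any rule that tries untried settings first has regret at least one. This holds for every confidence radius and every light search. Yet (1) tends to zero as $T_l\to\infty$.

The next instance shows that both terms of (2) are needed. Let $C_H=C_L=[0,1)$, with the trees of half-open dyadic intervals, $\nu=1$, and $\rho=1/2$. Request midpoints and break ties to the left. Use the noise-free benchmark
$$f(x,y)=1-\frac{x+y}{2}.$$
With the maximum metric, (A1)–(A3) hold with $d=0$ for $g$, for each $f(x,\cdot)$, and for $f$ on dyadic squares.

**Theorem 5.2.** *On this instance, for $\tau=0$ and $T_h,T_l\ge12$,*
$$\mathbb E[\mathrm{Reg}]\ge\frac{T_h}{800}\big(\mathrm{HOO}(T_h)+\mathrm{HOO}(T_l)\big).$$

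*Proof.* At both levels, a request $z_t$ earns $1-z_t/2-\xi_t$, where the $\xi_t\in[0,1/2]$ are fresh i.i.d. variables. In a light search, $\xi_t=x/2$ is constant. Shifting all rewards by a constant changes no decision, so the distribution of the light output does not depend on $x$. The heavy search therefore has the stated form with $\xi_t=y_t/2$. It suffices to show that any such run of length $T\ge12$ satisfies
$$\mathbb E\sum_t z_t\ge\frac{Tr}{400},\qquad r=\sqrt{\frac{\log T}{T}}.$$

Choose a power of two $w\in(r/2,r]$, and consider the siblings $u=[0,w)$ and $v=[w,2w)$. Let $L$ be the leftmost branch starting at $v$. Consider the following event. For $u$ and each node of $L$ of depth at most $T$, and for every sample count $n$ that the node reaches, the average of its first $n$ values $\xi_t$ lies within $\frac12\sqrt{2\log(T/2)/n}$ of $\mathbb E\xi_1$. By Azuma–Hoeffding, this event fails with probability at most $2T^2\cdot32/T^4\le1/2$. We show that, on the event, at least $T/100$ requests are at least $w$. This gives the required bound.

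Every round that avoids $u$ requests a midpoint at least $w$. We are therefore done unless $u$ has more than $T/2+1$ visits. In that case its last visit, in round $t$, has $t>n_u\ge T/2$ and $B_v\le B_u\le U_u<\infty$. Since $B_v\ge\min_{q\in L}U_q$, some $q\in L$ has $U_q\le U_u$. Writing $a=1-\mathbb E\xi_1$ and $\beta(n)=\sqrt{2\log t/n}$, we obtain
$$a-w+\tfrac12\beta(n_q)\le U_q\le U_u\le a+w+\tfrac32\beta(n_u).$$
As $w\le r$ and $\beta(n_u)\le2r$, this gives $\beta(n_q)\le10r$. Since $t^2\ge T$, it follows that $n_q\ge T/100$. All these requests lie in $[w,2w)$. ∎

Here (1) reads $O(T_h\,\mathrm{HOO}(T_h)\,\mathrm{HOO}(T_l))$. The true regret exceeds this expression by an unbounded factor if either horizon tends to infinity, even with the other fixed. No heavy setting is requested twice, so reusing light statistics would change nothing.

## 6 Related Work

The closest argument is that of Bubeck, Munos, Stoltz, and Szepesvári [2]. Step 1, the cut in Step 3, and the packing argument in Section 2 are adapted from it. Their proof also needs a second concentration estimate for suboptimal nodes and a decomposition of visit counts, which together bound the expected visits to each such node. It then converts visits into regret through (A2). Inequality (4) replaces this chain.

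The analysis in [1] builds on [2] and on the delayed UCB rule of Joulani, György, and Szepesvári [7]. Its proofs are in an online supplement that we were unable to consult. The same authors later obtained the rate of Theorem 4.2 for constant and i.i.d. delays [3], again by extending the HOO analysis. That rate is due to them. In our proof, the delay contributes only the count of pending requests in Step 2. Liu, Chen, and Huang [8] treat arbitrary oblivious delays in Lipschitz bandits, using elimination and EXP3-type algorithms rather than HOO.

Conditions (R1) and (R2) come from Grill, Valko, and Munos [4], who assert the HOO rate under them. Shang, Kaufmann, and Valko [5] describe this as unknown for HOO and prove it for a different algorithm, HCT. Theorem 4.2 with $\tau=0$ proves it for HOO itself. Biased evaluations in tree search are studied in [9], with a known bias function. Two-level bandits with finitely many arms are studied in [10].

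The devices we combine are familiar elsewhere. Examining an arm's last pull is standard for finite bandits [11]. Cutkosky, Das, and Purohit [12] apply confidence bounds to the average reward of an entire sub-learner, much as we view a subtree. Absorbing a fraction of the regret into the left side is the self-bounding technique, as in [13]. Our contribution is to apply these devices to the realized loss of HOO's subtrees.

## 7 Conclusion

One inequality per subtree, summed over one cut, gives the regret of HOO, of delayed-HOO, and of UDO. UDO converges as its authors claim, at a rate given by the sum of the errors of its two levels.

## References

[1] J. Wang, I. Trummer, D. Basu. UDO: Universal Database Optimization using Reinforcement Learning. arXiv:2104.01744, 2021.

[2] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-Armed Bandits. *JMLR* 12, 2011.

[3] J. Wang, D. Basu, I. Trummer. Procrastinated Tree Search: Black-box Optimization with Delayed, Noisy, and Multi-fidelity Feedback. arXiv:2110.07232, 2021.

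[4] J.-B. Grill, M. Valko, R. Munos. Black-box Optimization of Noisy Functions with Unknown Smoothness. *NeurIPS*, 2015.

[5] X. Shang, E. Kaufmann, M. Valko. General Parallel Optimization without a Metric. *ALT*, 2019.

[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] P. Joulani, A. György, C. Szepesvári. Online Learning under Delayed Feedback. *ICML*, 2013.

[8] Y. Liu, Y. Chen, L. Huang. Lipschitz Bandits with Arbitrary Feedback Delays. arXiv:2608.15036, 2026.

[9] R. Sen, K. Kandasamy, S. Shakkottai. Noisy Blackbox Optimization with Multi-Fidelity Queries: A Tree Search Approach. arXiv:1810.10482, 2018.

[10] H. Kao, C.-Y. Wei, V. Subramanian. Decentralized Cooperative Reinforcement Learning with Hierarchical Information Structure. arXiv:2111.00781, 2021.

[11] A. Slivkins. Introduction to Multi-Armed Bandits. *Foundations and Trends in Machine Learning* 12, 2019.

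[12] A. Cutkosky, A. Das, M. Purohit. Upper Confidence Bounds for Combining Stochastic Bandits. arXiv:2012.13115, 2020.

[13] J. Zimmert, Y. Seldin. Tsallis-INF: An Optimal Algorithm for Stochastic and Adversarial Bandits. *JMLR* 22, 2021.

## A Assumptions on the Joint Space

The product tree has cells $P\times Q$, where $P$ and $Q$ are heavy and light cells of equal depth.

**Theorem A.1.** *Suppose only that $f$ is regular on the product tree, with widths $w_h=\nu\rho^h$. If the light search uses widths $w_h$ and the heavy search uses widths $4w_h$, then the conclusion of Theorem 4.3 holds.*

*Proof.* Let $(P_h\times Q_h)_{h\ge0}$ be the branch given by (R1), and fix $x\in P_j$. For $y\in Q_h$, the pair $(x,y)$ lies in the branch's cell of depth $\min(j,h)$. Hence $f(x,y)\ge f^*-w_j-w_h$.

Next, consider the light cells of depth $h$ that contain a point $y$ with $f(x,y)\ge f^*-2w_h$. Pairing them with one depth-$h$ heavy cell containing $x$ gives distinct product cells counted by (R2). So there are at most $K\rho^{-dh}$ of them.

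Lemma 4.1 thus applies to the light search with $\varphi=f(x,\cdot)$, $\theta=f^*$, and $\varepsilon=w_j$. It gives
$$m_s\ge f^*-4w_j-O(\mathrm{HOO}(T_l))\quad\text{whenever }x_s\in P_j.$$
This is condition (a) for the heavy search.

For condition (b), take $\varphi=g$. A promising heavy cell of depth $h$ contains a point with $g\ge f^*-8w_h$. It is therefore the first factor of a product cell containing a point with $f\ge f^*-9w_h$. Fix $i$ with $9\rho^i\le2$. If $h\ge i$, the ancestor $i$ levels above that product cell is counted by (R2). Hence at most $k^{2i}K\rho^{-dh}$ heavy cells of depth $h$ are promising, and this bound is trivial for $h<i$. A second application of Lemma 4.1 completes the proof. ∎
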